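# The Value of Correlation under a Deadline

Claude

*Autonomous unpublished manuscript*

**Abstract**

With an infinite horizon and exchangeable beliefs, contemporaneous correlation across the arms of a bandit is worthless (Piermont and Teper, 2019). We ask how much it can be worth over $N$ periods. Suppose that each of $K\ge2$ projects succeeds or fails every period, that beliefs about the joint outcomes are exchangeable, and that the agent maximizes her expected number of successes. If she knows how often each project will succeed, the largest effect correlation can have on her value is $(1+o(1))\sqrt{\pi N/8}$, uniformly in $K$. Asymptotically, no pattern of correlation among any number of projects is worth more than perfect opposition between two. If she need not know these frequencies, the largest effect is of order $\sqrt{N\min\{K,N\}}$, which can be a fixed fraction of the whole stake. In both cases, correlation moves the distribution of her first $n$ observations by at most $2n/N$ in total variation, whatever her strategy.

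*Key words:* Bandit problems; contemporaneous correlation; finite exchangeability; systems of distinct representatives.

## 1 Introduction

An agent who invests in one project per period never sees how the other projects would have done. She may still believe that two projects tend to succeed in the same periods, or in different ones. Piermont and Teper (2019) show that such beliefs are idle when the horizon is infinite and the outcome process is exchangeable: they change the value of no strategy. They also give a two-period example in which the conclusion fails, and leave the size of the failure unexamined.

What is correlation worth to an agent who faces a deadline? We split this into three questions. (i) How long must she experiment before correlation becomes visible? (ii) How much can she earn from it when she already knows how good each project is? (iii) How much can she earn from it when she must also find the best project?

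The difficulty in each case is the number of projects. With $K$ projects that succeed or fail, a period has $2^K$ possible joint outcomes, and the agent chooses adaptively which coordinate to inspect. The classical finite versions of de Finetti's theorem deteriorate with the number of joint outcomes. For large $K$ they cover only about the first $\sqrt N$ of the $N$ periods.

The answer to (i) does not involve $K$. Correlation changes the distribution of the first $n$ observations by $O(n/N)$, with a constant that depends only on the number of outcomes of a single project (Theorem 1). It is invisible until a positive fraction of the horizon has passed.

For (ii) and (iii), let the agent maximize her expected number of successes. The answer to (ii) is again free of $K$, and it has an exact leading constant. Given the projects' frequencies, correlation is worth at most $(1+o(1))\sqrt{\pi N/8}$, and two projects suffice to attain this amount. We also find the sharp asymptotic bound on the whole upper tail of the agent's gain (Theorem 2).

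The answer to (iii) is different. The largest value of correlation is then of order $\sqrt{N\min\{K,N\}}$ (Theorem 4). This is the order of the entire worst-case cost of not knowing the best project.

**Deadlines and Decks.** A finite exchangeable belief can be pictured as a shuffled deck of $N$ cards, possibly of unknown composition. Each card lists an outcome for every project. One card is dealt face down each period, and the agent sees only the entry of the project she chose.

**Example 1.A.** *Let $N$ be even. Each of two projects succeeds in exactly $N/2$ periods, and they succeed together. Every strategy yields $N/2$ successes.*

**Example 1.B.** *Keep these frequencies, but let one project succeed exactly when the other fails. The agent can now count cards and choose the project with more successes left. This is the guessing game of Blackwell and Hodges (1957), and she expects*
$$\frac N2+\frac{2^{N-1}}{\binom N{N/2}}-\frac12=\frac N2+(1+o(1))\sqrt{\frac{\pi N}8}$$
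*successes.*

One might expect a richer menu to do much better. For instance, offer a project for every set of $N/2$ cards, succeeding on exactly that set. An agent who saw each card after playing it would win all of the last $N/2$ periods, and would expect at least $3N/4$ successes. Theorem 2 shows that an agent who sees only her own outcome gains $o(\sqrt N)$ over Example 1.B.

**Example 2.** *There are two safe projects with known frequencies, and many risky ones. Most likely, all the risky projects are bad and the safe projects move together. With a small probability, one risky project is good and the safe projects are independent. At the outset, searching for the good project is hardly worthwhile. But by working on the safe projects the agent collects, almost for free, evidence about their correlation. Near the deadline this evidence can justify a search.*

In Example 1.B correlation helps to predict the next outcome. In Example 2 it indicates whether exploration will pay. With many projects, the second use can be far more valuable.

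**Organization.** Section 2 defines the value of correlation. Section 3 answers (i), and Section 4 answers (ii) and (iii). Section 5 discusses related work and the scope of the results. The proofs are in Section 6.

## 2 Beliefs and the Value of Correlation

There are $N$ periods and a set $\mathcal A$ of $K$ projects. Project $a$ has a finite set of outcomes $S_a$. A *belief* is a distribution $\zeta$ on $(\prod_a S_a)^N$ that is invariant under permutations of the periods. A *history* is a sequence $h_t=(a_1,x_1;\dots;a_t,x_t)$ of chosen projects and their outcomes. A *strategy* $\sigma$ assigns a project to each history. Mixed strategies are averages of these, so our upper bounds cover them as well.

Write $\mathbf P^n_{\zeta,\sigma}$ for the distribution of $h_n$. We use $\mathrm{TV}(P,P')=\max_F|P(F)-P'(F)|$ for total variation and $\mathrm{KL}$ for relative entropy. Logarithms are natural, and $[N]=\{1,\dots,N\}$.

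The *frequency profile* of a realization lists, for each project separately, the empirical distribution of its $N$ outcomes, observed or not.

**Definition.** *Two beliefs **differ only in contemporaneous correlation**, written $\zeta\approx\zeta'$, if they induce the same distribution over frequency profiles.*

The definition holds fixed any dependence between the qualities of different projects. Only the alignment of their outcomes in time may vary. It is the finite counterpart of the equivalence found by Piermont and Teper, where preferences reveal the joint distribution of the projects' long-run frequencies and nothing more.

**Remark 1.** *Let $\zeta^\perp$ be obtained from $\zeta$ by shuffling the outcomes of each project independently. Then $\zeta^\perp\approx\zeta$. It is the only such belief that is invariant under separate permutations of each project's outcomes, since that invariance forces uniformity given the frequency profile. This is the invariance that characterizes Piermont and Teper's strongly exchangeable processes.*

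Projects are *binary* if $S_a=\{0,1\}$ for all $a$. In that case let $k_a$ be the total number of successes of project $a$, let $k^*=\max_a k_a$, and let $W=\sum_{t\le N}x_t$ be the agent's score. Her value is $V(\zeta)=\max_\sigma\mathbf E_{\zeta,\sigma}W$. A belief has *known frequencies* if every $k_a$ is deterministic.

**Definition.** *For $K$ binary projects, the **value of correlation** is*
$$\mathcal V(N,K)=\sup\{V(\zeta)-V(\zeta'):\zeta\approx\zeta'\}.$$
*The same supremum over beliefs with known frequencies is denoted $\mathcal V_0(N,K)$.*

## 3 Detecting Correlation

Given $\zeta$, define an infinite process $\zeta^\infty$ as follows. Draw a frequency profile according to $\zeta$. Then draw all outcomes independently, across both periods and projects, with those frequencies. This process is strongly exchangeable.

**Theorem 1.** *Suppose each project has at most $r\ge2$ outcomes. For every belief $\zeta$, strategy $\sigma$ and $n\le N/2$,*
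$$\mathrm{TV}\big(\mathbf P^n_{\zeta,\sigma},\mathbf P^n_{\zeta^\infty,\sigma}\big)\le\sqrt{r-1}\,\frac nN .$$
*If $\zeta\approx\zeta'$, then $\mathrm{TV}(\mathbf P^n_{\zeta,\sigma},\mathbf P^n_{\zeta',\sigma})\le2\sqrt{r-1}\,n/N$ for every $\sigma$ and every $n\le N$.*

*Proof.* In Section 6. ■

Consider an agent with utility $u\in[0,1]$ and payoff $(1-\delta)\sum_{t\le N}\delta^{t-1}u(x_t)$. Summing the last bound over periods shows that correlation changes the value of any strategy by at most
$$\frac{2\sqrt{r-1}}{(1-\delta)N}.$$
Optimizing against $\zeta^\perp$ in place of $\zeta$ costs her at most twice this amount. So she may ignore correlation when the deadline is distant relative to her patience, however many projects she has.

## 4 Exploiting Correlation

From now on projects are binary and there is no discounting.

**Known Frequencies.** We first ask by how much the agent can beat the project that is best in hindsight.

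**Theorem 2.** *For binary projects, every belief and strategy satisfy $\mathbf E(W-k^*)\le\frac\pi2\sqrt N$. Moreover, for every $z>0$,*
$$\lim_{N\to\infty}\sup\mathbf P\big(W\ge k^*+z\sqrt N\big)=e^{-2z^2},\qquad \lim_{N\to\infty}\sup\frac{\mathbf E(W-k^*)}{\sqrt N}=\sqrt{\frac\pi8}.$$
*The suprema are over all numbers of projects, all beliefs and all strategies. Two opposite projects with $\lceil N/2\rceil$ and $\lfloor N/2\rfloor$ successes attain both limits.*

*Proof.* In Section 6. ■

**Corollary.** *As $N\to\infty$, $\mathcal V_0(N,K)=(1+o(1))\sqrt{\pi N/8}$, uniformly in $K\ge2$.*

*Proof.* With known frequencies the agent can guarantee $k^*$, so Theorem 2 gives the upper bound. For the lower bound, compare the two opposite projects with two projects that have the same frequencies and nested sets of successes. The latter have value $k^*$. Let any further projects always fail. ■

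The sharp constant comes from a counting inequality. Each observation tells the agent that the card of period $s$ lies in some set $B_s$. The deals consistent with a history are therefore the *systems of distinct representatives* (SDRs) of $B_1,\dots,B_t$: the sequences of distinct cards $(\omega_1,\dots,\omega_t)$ with $\omega_s\in B_s$. If there are $\Phi$ of them and $n_s=|B_s|$, then
$$L=\frac{\Phi}{N(N-1)\cdots(N-t+1)}\prod_{s\le t}\frac N{n_s}\tag{1}$$
is the likelihood ratio of the history under dealing without, as against with, replacement.

**Proposition 3.** *Let $0<\varepsilon<1$, $1\le t\le(1-\varepsilon)N$ and $\tau=t/N$. Let $B_1,\dots,B_t\subseteq[N]$ have sizes $n_s$ and admit $\Phi>0$ SDRs. If $\beta:=\sum_s n_s^{-3/2}\le\varepsilon^2/8$, then*
$$\log\Phi\le\sum_s\frac1{\tau n_s}\log\frac{\Gamma(n_s+1)}{\Gamma((1-\tau)n_s+1)}+\frac{3\beta}{\varepsilon^4},\tag{2}$$
$$\log L\le\frac12\Big(\frac1\tau\sum_s\frac1{n_s}-1\Big)\log\frac1{1-\tau}+\frac{4\beta}{\varepsilon^4}.\tag{3}$$

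*Proof.* In Section 6. ■

Along the histories that matter, $\sum_s1/n_s$ is close to $2\tau$. Then (3) caps the likelihood ratio at about $(1-\tau)^{-1/2}$, however the sets overlap. Example 1.B reaches this cap whenever the remaining deck is balanced. Applying the cap at the first time the agent's lead reaches $z\sqrt N$ gives the tail bound.

**Unknown Frequencies.** Theorem 2 limits how far the agent can rise above $k^*$. When she does not know the best project she may fall well below $k^*$, and correlation can reduce this shortfall.

**Theorem 4.** *There are absolute constants $c_1,c_2>0$ such that, for binary projects and all $N,K\ge2$,*
$$c_1\sqrt{N\min\{K,N\}}\le\mathcal V(N,K)\le c_2\sqrt{N\min\{K,N\}}.$$
*Once $\min\{K,N\}$ exceeds an absolute constant, some belief $\zeta$ satisfies $V(\zeta)-V(\zeta^\perp)\ge c_1\sqrt{N\min\{K,N\}}$.*

*Proof.* In Section 6. ■

With $K$ proportional to $N$, the effect on the average payoff per period does not vanish. In the construction, which follows Example 2, the whole effect comes from the correlation between two projects whose frequencies are known.

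## 5 Further Discussion

**Related Literature.** Finite versions of de Finetti's theorem compare sampling with and without replacement: see Stam (1978) and Diaconis and Freedman (1980). For a deck with $d$ kinds of cards, Stam's bound is of order $\sqrt d\,n/N$, and here $d$ can be as large as $\min\{r^K,N\}$. Han and Niles-Weed (2024) remove the dependence on $d$ when every draw passes through one fixed, suitably noisy channel. Christandl and Toner (2009) allow a choice of measurements and do not assume a joint distribution, but their bound grows with the number of measurements. Theorem 1 has the order of Stam's bound for a single project while allowing adaptive choice among any number of projects. Its proof uses the chain rule for relative entropy, as Stam's does.

The two-project calculation behind the lower bound in Theorem 2 is classical (Blackwell and Hodges, 1957). Our contribution is the matching upper bound for all beliefs. When exactly one project succeeds each period and the frequencies are known and equal, the problem is card guessing with yes/no feedback: see Diaconis and Graham (1981), Diaconis et al. (2022), Nie (2022) and Luo (2026). Those analyses use the fact that the projects partition the deck. With many labels, Nie's bound for that game is smaller than ours. Theorem 2 allows arbitrary overlaps and identifies the extreme case among them.

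Proposition 3 is a rectangular relative of Brégman's (1973) bound on permanents, and its first step is Radhakrishnan's (1997) entropy argument. Ilinca and Kahn (2013, Conjecture 3.1) proposed inequality (2) without the error term or our restrictions. They report a proof when both the set sizes and the number of sets containing each card are constant. Their general bound has an error of order $N(\log n)/n$, where $n=\min_s n_s$. For sets of size $N/2$ this loses a power of $N$ in $\Phi$. Proposition 3 loses a factor $1+o(1)$ whenever $\tau$ stays away from $1$ and $n/N^{2/3}\to\infty$, and Theorem 2 needs this precision.

Lemma 1 below is a known negative correlation property of matchings (Heilmann and Lieb, 1972; Choe et al., 2004). We include the standard switching proof. The risky projects in Theorem 4, and the change of measure used to analyze them, come from the regret lower bound of Auer et al. (2002). What we add there is a signal carried entirely by contemporaneous correlation.

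**Scope.** Theorem 2 is sharp asymptotically. We do not show that Example 1.B is exactly extremal for each even $N$, and we do not find the best constants in Theorem 4. All our results assume a joint distribution of outcomes. Over a finite horizon, Piermont and Teper's across-arm symmetry can be imposed without one. We do not know whether Theorem 2 has an analogue under that weaker assumption.

## 6 Proofs

Conditional on the multiset of the $N$ joint outcomes, their order is uniform. Call this multiset the *deck*, label its cards by $[N]$, and let $\omega_t$ be the card of period $t$. Then $\omega$ is a uniform permutation.

For a fixed deck and strategy, $\mathbf P$ denotes the law of play, and $\mathbf P^\circ$ the law when cards are drawn with replacement. Let $B_s$ be the set of cards on which $a_s$ has outcome $x_s$. Under $\mathbf P$, given $h_t$, the sequence $(\omega_1,\dots,\omega_t)$ is a uniform SDR of $B_1,\dots,B_t$, and the remaining cards follow in uniform order.

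For a uniform SDR, let $q_i$ be the probability that card $i$ is unused. For $i\ne j$ let $q_{ij}$ be the probability that both are unused, and put $q_{ii}=0$.

**Lemma 1.** *For every family of sets that admits an SDR, $q_{ij}\le q_iq_j$.*

*Proof.* Let $i\ne j$, and view SDRs as matchings of periods to cards. Take an SDR $M$ that avoids $i$ and $j$, and any SDR $M'$. The component of $i$ in the symmetric difference $M\triangle M'$ is a path starting at $i$, possibly with no edges. It leaves cards by edges of $M'$ and periods by edges of $M$. It cannot end at a period, since both matchings cover every period. Every card on it other than $i$ is used by $M$, so $j$ is not on it.

Exchange the edges of $M$ and $M'$ along this path. The result is a pair of SDRs, the first avoiding $j$ and the second avoiding $i$. The symmetric difference is unchanged, so the operation can be undone and is injective. Dividing the resulting inequality of counts by $\Phi^2$ proves the claim. ■

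Let $\lambda$ be the uniform distribution on $[N]$. For $t<N$, let $\mu_t$ be the distribution of $\omega_{t+1}$ given $h_t$. It is also the distribution of $\omega_N$ given $h_t$.

**Lemma 2.** *If each project has at most $r$ outcomes, then for $0\le t<N$,*
$$\mathbf E\,\mathrm{KL}(\mu_t\|\lambda)\le\frac{2(r-1)t}{N(N-t)}.$$

*Proof.* The left side is the mutual information $I(\omega_N;h_t)$. Fix a history of length $s\le N-2$, and write $m=N-s$ and $\mu=\mu_s$. Then $\mu(i)=q_i/m$, and $(\omega_{s+1},\omega_N)$ has law $J(i,j)=q_{ij}/(m(m-1))$. By Lemma 1,
$$R(i,j):=m\mu(i)\mu(j)-(m-1)J(i,j)\ge0 .$$
Both marginals of $R$ equal $\mu$, and $J-\mu\otimes\mu=(\mu\otimes\mu-R)/(m-1)$.

The next project partitions the cards into at most $r$ cells $B$. Relative entropy is at most the $\chi^2$-divergence. Hence, given this history, the mutual information between $x_{s+1}$ and $\omega_N$ is at most
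$$\sum_{B,j}\frac{\big(J(B,j)-\mu(B)\mu(j)\big)^2}{\mu(B)\mu(j)}=\frac1{(m-1)^2}\Big(\sum_{B,j}\frac{R(B,j)^2}{\mu(B)\mu(j)}-1\Big)\le\frac{r-1}{(m-1)^2}.$$
Null cells and cards are omitted from the sums. The last step uses $R(B,j)\le\mu(j)$ and $\sum_jR(B,j)=\mu(B)$.

By the chain rule, $I(\omega_N;h_t)\le(r-1)\sum_{i=N-t}^{N-1}i^{-2}$. Now use $i^{-2}\le2\big(\frac1i-\frac1{i+1}\big)$. ■

**Proof of Theorem 1.** Fix a deck and $n<N$. Given $h_t$, the next outcome is the same function of a card with law $\mu_t$ under $\mathbf P$, and with law $\lambda$ under $\mathbf P^\circ$. The chain rule, data processing and Lemma 2 give
$$\mathrm{KL}\big(\mathbf P(h_n\in\cdot)\,\|\,\mathbf P^\circ(h_n\in\cdot)\big)\le\sum_{t<n}\mathbf E\,\mathrm{KL}(\mu_t\|\lambda)\le\frac{(r-1)n^2}{N(N-n)}.\tag{4}$$
For $n\le N/2$, Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$ bounds the total variation by $\sqrt{r-1}\,n/N$.

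The law of $h_n$ under $\mathbf P^\circ$ depends only on the deck's frequency profile, and its average over decks is $\mathbf P^n_{\zeta^\infty,\sigma}$. Averaging proves the first claim. If $\zeta\approx\zeta'$, then $\zeta^\infty=(\zeta')^\infty$. So the second claim follows from the triangle inequality for $n\le N/2$, and it is trivial for $n>N/2$. ■

**Proof of Proposition 3.** Let $\psi=\Gamma'/\Gamma$. This function is concave, and for $x>0$ it satisfies the standard bounds
$$-\frac1{12x^2}\le\psi(x+1)-\log x-\frac1{2x}\le0,\qquad \frac1x-\frac1{x^2}\le\psi'(x+1)\le\frac1x.\tag{5}$$
For $0<\kappa\le1$, define the concave function
$$g_n(\kappa)=\int_0^1\psi(n+1-n\kappa v)\,dv=\frac1{n\kappa}\log\frac{\Gamma(n+1)}{\Gamma(n+1-n\kappa)}.$$
Let $(\omega_1,\dots,\omega_t)$ be a uniform SDR, and put
$$\bar q_s=\frac1{n_s}\sum_{i\in B_s}q_i,\qquad \xi_s=\bar q_s-(1-\tau),\qquad D^2=\sum_{i\in[N]}\big(q_i-(1-\tau)\big)^2 .$$
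By Cauchy–Schwarz, $|\xi_s|\le D/\sqrt{n_s}$.

[Step 1: Entropy.] Reveal the representatives in an independent, uniformly random order. The entropy $\log\Phi$ is at most the sum, over $s$, of the expected logarithm of the number of cards of $B_s$ not yet revealed when the turn of $s$ comes.

Fix the SDR, and let $\ell_s\ge1$ be the number of representatives lying in $B_s$. The number of these revealed before $\omega_s$ is uniform on $\{0,\dots,\ell_s-1\}$. The term for $s$ is therefore $\ell_s^{-1}\sum_{j<\ell_s}\log(n_s-j)=g_{n_s}(\ell_s/n_s)$. Since $\mathbf E\,\ell_s/n_s=\tau-\xi_s$, the tangent line at $\tau$ gives
$$\log\Phi\le\sum_sg_{n_s}(\tau)+\sum_sw_{n_s}\xi_s,\qquad w_n:=-g_n'(\tau).$$

Put $w=\int_0^1\frac{v\,dv}{1-\tau v}\in[\frac12,\frac1\varepsilon]$. Applying (5) with $x=n(1-\tau v)\ge\varepsilon n$ yields $|w_n-w|\le1/(\varepsilon^2n)$. Thus
$$\log\Phi\le\sum_sg_{n_s}(\tau)+w\sum_s\xi_s+\frac{\beta D}{\varepsilon^2}.\tag{6}$$

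[Step 2: An identity.] Let $\nu_s$ be the law of $\omega_s$, and set $\gamma_s=\bar q_s-\sum_i\nu_s(i)q_i$. We have $\sum_s\nu_s(i)=1-q_i$ and $\sum_i(q_i-(1-\tau))=0$. Therefore
$$\sum_s(\xi_s-\gamma_s)=\sum_i(1-q_i)\big(q_i-(1-\tau)\big)=-D^2.\tag{7}$$

[Step 3: Removing one set.] Fix $s$. Let $q_i'$ and $q_{ij}'$ refer to the family with $B_s$ removed, and let $Q=\sum_{i\in B_s}q_i'>0$. An SDR of the full family consists of an SDR of the smaller family and an unused card of $B_s$. So
$$\nu_s(i)=\frac{q_i'}Q\quad(i\in B_s),\qquad e_j:=q_j'-q_j=\frac1Q\sum_{i\in B_s}(q_i'q_j'-q_{ij}').$$
By Lemma 1, $q_i'q_j'-q_{ij}'\ge0$ for every $i\in[N]$. The sum of these terms over all $i\in[N]$ is $(N-t+1)q_j'-(N-t)q_j'\le1$. Hence $0\le e_j\le1/Q$, and in particular $Q\ge n_s\bar q_s$.

Taking covariances under the uniform distribution on $B_s$,
$$-\gamma_s=\frac{n_s}Q\,\mathrm{Cov}(q+e,q)=\frac{n_s}Q\Big(\mathrm{Var}\big(q+\tfrac e2\big)-\tfrac14\mathrm{Var}(e)\Big)\ge-\frac{n_s}{4Q^3}.$$
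Also $\gamma_s\le\bar q_s$ by definition. Consequently
$$\gamma_s\le\min\Big\{\bar q_s,\ \frac1{4n_s^2\bar q_s^3}\Big\}\le n_s^{-1/2}.$$

If $\bar q_s\ge\varepsilon/2$, this gives $\gamma_s\le2\varepsilon^{-3}n_s^{-2}$. If $\bar q_s<\varepsilon/2$, then $|\xi_s|\ge\varepsilon/2$, so $D^2\ge\varepsilon^2n_s/4$ and $\gamma_s\le4\varepsilon^{-2}D^2n_s^{-3/2}$. Summing over $s$, and using (7) and $\beta\le\varepsilon^2/8$,
$$\sum_s\xi_s\le\frac{2\beta}{\varepsilon^3}-\frac{D^2}2 .$$

[Step 4: Conclusion.] The last two terms of (6) sum to at most
$$\frac{2\beta}{\varepsilon^4}-\frac{D^2}4+\frac{\beta D}{\varepsilon^2}\le\frac{2\beta+\beta^2}{\varepsilon^4}\le\frac{3\beta}{\varepsilon^4}.$$
This proves (2). Next, $\log\big(N(N-1)\cdots(N-t+1)\big)=t\,g_N(\tau)$. By (5),
$$g_n(\tau)=\log n+\int_0^1\log(1-\tau v)\,dv+\frac1{2n\tau}\log\frac1{1-\tau}-\frac{\vartheta_n}{12\varepsilon^2n^2}$$
for some $\vartheta_n\in[0,1]$. Substitute this and (2) into (1), and use $t/N^2\le\beta$, to obtain (3). ■

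**Proof of Theorem 2.** For the upper bounds we may condition on the deck, which fixes $k^*$. Put
$$p=\frac{k^*}N,\qquad p_t=\frac{k_{a_t}}N,\qquad X_t=\sum_{s\le t}(x_s-p_s),\qquad G_t=\sum_{s\le t}(p-p_s).$$
Then $G$ is nonnegative and nondecreasing, and $W-k^*=X_N-G_N$.

[Step 1: Moment bounds.] Let $d_t=\mathbf P(x_{t+1}=1\mid h_t)-p_{t+1}$. Since $|d_t|\le\mathrm{TV}(\mu_t,\lambda)$, Pinsker's inequality and Lemma 2 give
$$\|d_t\|_2\le\sqrt{\frac t{N(N-t)}},\qquad \sum_{t<N}\|d_t\|_2\le\sqrt N\int_0^1\sqrt{\frac u{1-u}}\,du=\frac\pi2\sqrt N.\tag{8}$$
As $\mathbf EX_N=\sum_t\mathbf Ed_t$, the first claim follows.

The increments of $X$, less their conditional means, are orthogonal and have variance at most $1/4$. Hence
$$\|X_N-X_t\|_2\le\tfrac12\sqrt{N-t}+\sum_{m=1}^{N-t}m^{-1/2}\le3\sqrt{N-t}.\tag{9}$$

[Step 2: Reductions.] Take any sequence of decks and strategies with $N\to\infty$. We will show that $\limsup\mathbf P(W\ge k^*+z\sqrt N)\le e^{-2z^2}$. Passing to a subsequence, assume $p\to p_\infty$, and put $v=p_\infty(1-p_\infty)\le1/4$.

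On $\{W\ge k^*\}$ we have $G_N\le X_N$, and $\mathbf P(X_N>N^{3/4})\to0$ by (9). Modify the strategy so that it switches permanently to a best project once $G_t>N^{3/4}$. This lowers the probability in question by at most $o(1)$. So we may assume that $G_N\le N^{3/4}+1$ on every history.

Under $\mathbf P^\circ$, $X$ is a martingale with increments bounded by $1$. Its conditional variances sum to
$$\sum_{s\le t}p_s(1-p_s)=tp(1-p)+O(N^{3/4}).$$
By the martingale functional central limit theorem (Ethier and Kurtz, 1986, Theorem 7.1.4), the process $X_{\lfloor Nu\rfloor}/\sqrt N$, $u\in[0,1]$, converges in law under $\mathbf P^\circ$ to $\sqrt v$ times a standard Brownian motion.

Fix $\varepsilon\in(0,1)$ and put $N_\varepsilon=\lfloor(1-\varepsilon)N\rfloor$. For an event $F$ determined by $h_{N_\varepsilon}$, (4) and data processing give $\mathbf P(F)\log(1/\mathbf P^\circ(F))\le\varepsilon^{-1}+\log2$. For sequences of such events, therefore,
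$$\mathbf P^\circ(F)\to0\quad\Longrightarrow\quad\mathbf P(F)\to0.\tag{10}$$

Fix $0<y<z$, and let $T$ be the first $t$ with $X_t\ge y\sqrt N$. We claim that
$$\limsup\mathbf P(T\le N_\varepsilon)\le e^{-2y^2}.\tag{11}$$
If $v=0$, then $\mathbf P^\circ(T\le N_\varepsilon)\to0$ and (10) proves the claim. Assume $v>0$.

[Step 3: The likelihood ratio.] Choose $\rho>0$ with $2\rho<p_\infty<1-2\rho$. Call period $s$ *regular* if $p_s\ge\rho$. This is determined by $h_{s-1}$. For large $N$, each irregular period adds at least $\rho$ to $G$, so there are $O(N^{3/4})$ of them. In regular periods, $n_s=|B_s|\ge\rho N$.

Under $\mathbf P^\circ$, a cell of size $n$ is observed with probability $n/N$. Thus $\mathbf E^\circ[1/n_s\mid h_{s-1}]\le2/N$, with equality in regular periods. The sum of $1/n_s$ over irregular periods therefore has expectation $O(N^{-1/4})$. The partial sums of $1/n_s-2/N$ over regular periods form a martingale with increments $O(1/N)$. By Doob's inequality, its maximum has expectation $O(N^{-1/2})$.

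By Markov's inequality, with $\mathbf P^\circ$-probability tending to one,
$$\sum_{s\le t}\frac1{n_s}\le\frac{2t}N+N^{-1/8}\quad\text{and}\quad\sum_{s\le t}n_s^{-3/2}\le N^{-1/8}\qquad\text{for all }t\le N_\varepsilon .$$
By (10), the same holds with $\mathbf P$-probability tending to one. On this event apply (3), noting that $\tau^{-1}\log\frac1{1-\tau}\le1/\varepsilon$. The likelihood ratio $L_t=\mathbf P(h_t)/\mathbf P^\circ(h_t)$ then satisfies
$$L_t\le(1+o(1))(1-t/N)^{-1/2}\qquad\text{for all }t\le N_\varepsilon,$$
where the $o(1)$ is deterministic and independent of $t$.

[Step 4: First passage.] Sum over the histories that end at time $T\le N_\varepsilon$ and satisfy this bound at $t=T$. We obtain
$$\mathbf P(T\le N_\varepsilon)\le o(1)+(1+o(1))\,\mathbf E^\circ\big[(1-T/N)^{-1/2};\,T\le N_\varepsilon\big].$$
Let $U$ be the time at which standard Brownian motion first reaches $b=y/\sqrt v$. The functional inside the expectation is bounded, and it is continuous at almost every Brownian path. So the expectation converges to $\mathbf E[(1-U)^{-1/2};U\le1-\varepsilon]$.

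Conditioning on $U$, the density of Brownian motion at the point $b$ at time $1$ equals $\mathbf E[(2\pi(1-U))^{-1/2};U<1]$. Hence
$$\mathbf E\big[(1-U)^{-1/2};U<1\big]=e^{-b^2/2}\le e^{-2y^2},$$
which proves (11).

If $W\ge k^*+z\sqrt N$, then either $T\le N_\varepsilon$ or $X_N-X_{N_\varepsilon}\ge(z-y)\sqrt N$. By (9) and (11),
$$\limsup\mathbf P\big(W\ge k^*+z\sqrt N\big)\le e^{-2y^2}+\frac{9\varepsilon}{(z-y)^2}.$$
Let $\varepsilon\to0$ and then $y\to z$. This is the upper bound on the tail.

By (9), all these tail probabilities are at most $\min\{1,9/z^2\}$. Integrating over $z$ and applying the reverse Fatou lemma bounds the limit superior of $\sup\mathbf E(W-k^*)/\sqrt N$ by $\int_0^\infty e^{-2z^2}dz=\sqrt{\pi/8}$.

[Step 5: Attainment.] Take two opposite projects with $k\ge l$ successes, and always choose one with the most successes left. We claim that, for each integer $j\ge0$, exactly $\binom{k+l}{k+j}$ of the $\binom{k+l}k$ outcome sequences yield a score of at least $k+j$.

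This is clear for $l=0$, and we proceed by induction on $k+l$. Suppose $k>l\ge1$, or $k=l\ge1$ and $j\ge1$. The sequences that begin with a success for the agent contribute $\binom{k+l-1}{k+j-1}$, and the others contribute $\binom{k+l-1}{k+j}$. These sum as required. If $k=l\ge1$ and $j=0$, the first period leaves counts $(k,k-1)$, and by induction every continuation scores at least $k$.

With $k=\lceil N/2\rceil$ and $l=\lfloor N/2\rfloor$, we get
$$\mathbf P(W\ge k^*+j)=\binom N{k+j}\Big/\binom Nk .\tag{12}$$
For $j=\lceil z\sqrt N\rceil$ this tends to $e^{-2z^2}$, by Stirling's formula. Fatou's lemma gives the matching lower bound on the expectation. ■

**Proof of Theorem 4.** We use the minimax regret bound of Audibert and Bubeck (2010). There is an absolute constant $C\ge1$ with the following property. For any $J$ projects and $H$ periods, some mixed strategy earns in expectation, against every fixed array of rewards in $[0,1]$, at least the total of the best project less $C\sqrt{JH}$.

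[Step 1: The upper bound and the small cases.] If $\zeta\approx\zeta'$, then $\mathbf Ek^*$ is the same under both. Theorem 2 gives $V(\zeta)\le\mathbf Ek^*+\frac\pi2\sqrt N$, and the regret bound gives $V(\zeta')\ge\mathbf Ek^*-C\sqrt{KN}$. Together with $\mathcal V(N,K)\le N$, this proves the upper bound.

By (12), the expected gain from two opposite projects is positive for all $N\ge2$, and it is asymptotic to $\sqrt{\pi N/8}$. Comparing with nested projects, $\mathcal V(N,K)\ge c\sqrt N$ for an absolute $c>0$. It thus suffices to prove the last claim of the theorem, where $\min\{K,N\}$ is large.

[Step 2: The belief.] Fix an absolute constant $\eta\in(0,\frac14]$ so small that
$$2e^{-1/(100\eta)}+18C^2\eta^4\le\eta^3/8.\tag{13}$$
Put $\alpha=\eta^3$, $k=\lfloor N/2\rfloor$, $p=k/N$, $n=\lfloor(1-\eta)N/2\rfloor$, $H=N-2n$, and
$$J=\min\Big\{K-2,\Big\lfloor\frac{\eta N}{400C^2}\Big\rfloor\Big\},\qquad \Delta=2C\sqrt{J/H}.$$
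When $\min\{K,N\}$ is large, we have $J\ge1$, $\eta N\le H\le2\eta N$, $p\in[0.4,0.5]$ and $\Delta\le0.1$.

A hidden state $\theta$ equals $0$ with probability $1-\alpha$, and equals each of $1,\dots,J$ with probability $\alpha/J$. Given $\theta$, outcomes are generated as follows.

- Each of two safe projects has exactly $k$ successes, uniformly placed. The two are identical if $\theta=0$ and independent otherwise.
- Risky project $i\in[J]$ succeeds with probability $p+\Delta$ if $\theta=i$, and $p-\Delta$ otherwise. These outcomes are independent across periods and projects, and independent of the safe projects.
- Any other project always fails.

This defines an exchangeable belief $\zeta$. The belief $\zeta^\perp$ is the same, except that the safe projects are independent in every state. Subscripts on $\mathbf P$ and $\mathbf E$ now indicate the state.

[Step 3: The value without correlation.] Fix a strategy under $\zeta^\perp$. Let $R_i$ count the periods in which it chooses risky project $i$, and let $M=\sum_i\mathbf E_0R_i$.

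Apply (8) conditionally on the deck. The expected number of successes on safe projects is at most $p$ times the expected number of safe choices, plus $\frac\pi2\sqrt N$. For the risky projects, condition instead on $\theta$ and the past. Dropping some nonpositive terms,
$$\mathbf EW\le k+\frac\pi2\sqrt N+\Delta\Big(\frac\alpha J\sum_i\mathbf E_iR_i-(1-\alpha)M\Big).\tag{14}$$

The probability of a history is a product of a safe factor, which does not depend on $\theta$, and Bernoulli factors for the risky choices. So the relative entropy of the law of $h_N$ in state $0$ with respect to its law in state $i$ is
$$\mathbf E_0R_i\cdot\mathrm{KL}\big(\mathrm{Ber}(p-\Delta)\,\|\,\mathrm{Ber}(p+\Delta)\big)\le\frac{4\Delta^2\,\mathbf E_0R_i}{(p+\Delta)(1-p-\Delta)}\le18\Delta^2\,\mathbf E_0R_i .$$
Pinsker's inequality gives $\mathbf E_iR_i\le\mathbf E_0R_i+3N\Delta\sqrt{\mathbf E_0R_i}$. By concavity of the square root and $\alpha\le1/4$, the bracket in (14) is at most
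$$3\alpha N\Delta\sqrt{M/J}-\frac M2\le\frac{9\alpha^2N^2\Delta^2}{2J}=\frac{18C^2\alpha^2N^2}H\le18C^2\eta^4H .$$
Therefore
$$V(\zeta^\perp)\le k+\frac\pi2\sqrt N+18C^2\eta^4\Delta H.\tag{15}$$

[Step 4: The value with correlation.] Under $\zeta$, choose the first safe project for $n$ periods and the second for the next $n$. Let $Z$ be the score so far, and let $F=\{|Z-2np|\ge\sqrt N/10\}$. If $F$ occurs, run the minimax strategy on the risky projects for the last $H$ periods. Otherwise stay with the second safe project.

Let $Y$ be the number of successes of the second safe project in the last $H$ periods. In state $0$ we have $Z-2np=Hp-Y$. Hoeffding's (1963) inequality for sampling without replacement states that $\mathbf P_0(|Y-Hp|\ge s)\le2e^{-2s^2/H}$. It gives
$$\mathbf P_0(F)\le2e^{-1/(100\eta)}.$$
In a state $i\ge1$, $Z$ is a sum of two independent hypergeometric variables, and its law does not depend on $i$. By the hypergeometric central limit theorem, $(Z-2np)/\sqrt N$ is asymptotically centered normal with variance $(1-\eta^2)/8$. The threshold $1/10$ is less than $0.3$ standard deviations, so $\mathbf P_i(F)\ge1/2$ for large $N$.

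Given $\theta$, the risky outcomes are independent of $F$. In a state $i\ge1$, the search earns in expectation at least $H(p+\Delta)-C\sqrt{JH}=Hp+\Delta H/2$. In state $0$ it earns $Hp-\Delta H$. Never searching would earn $k$ in expectation. Searching forgoes $Y$ on the event $F$, and $\mathbf E[(Y-Hp)\mathbf 1_F]\le\sqrt{\mathrm{Var}\,Y}\le\sqrt N/2$. Thus
$$V(\zeta)\ge k-\frac{\sqrt N}2+\Delta H\Big(\frac{\eta^3}4-2e^{-1/(100\eta)}\Big).\tag{16}$$

Combining (13), (15) and (16),
$$V(\zeta)-V(\zeta^\perp)\ge\frac{\eta^3}8\Delta H-3\sqrt N\ge\frac{\eta^{7/2}}4\sqrt{JN}-3\sqrt N .$$
For large $\min\{K,N\}$, $J$ is at least a fixed positive multiple of $\min\{K,N\}$, and the first term is at least twice the second. This completes the proof. ■
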